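# Training Over-parameterized Deep ResNet Is Training a Two-layer Maxout Network

Claude

*Autonomous unpublished manuscript*

## Abstract

At fixed depth, a very wide network whose hidden representations barely move is trained by gradient descent like a kernel method. Zhang et al. [2019] proved linear convergence for the ResNet with blocks $h\mapsto\phi(h+\tau W_lh)$ and small $\tau$, under a condition on the width $m$ in which the depth $L$ appears only through $m\ge L$. In this paper, we determine what the residual blocks of this network do during training as $m$ and $L$ grow together. Their training converges to that of a mean-field two-layer *maxout* network, initialized by Brownian motions of variance $\sigma^2=\lim 2m\tau^2L$. The representations do not move in the limit, the loss decays linearly, and the initial tangent kernel is independent of $\sigma$. Nevertheless, training follows this kernel if and only if $\sigma=\infty$. For $\tau=1/L$, this means $m\gg L$. When $m$ is proportional to $L$, no fixed kernel describes the trained predictor.

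## 1 Introduction

Convergence proofs for over-parameterized networks usually show that gradient descent stays close to its initialization [Allen-Zhu et al., 2019, Du et al., 2019]. At fixed depth, this closeness also identifies the learned function: the network follows its linearization and performs regression with the neural tangent kernel (NTK) [Jacot et al., 2018, Lee et al., 2019].

Zhang et al. [2019] study a ResNet that applies the ReLU *after* the skip connection, as in He et al. [2016], with $\tau$ of order at most $1/(L\log m)$. They show that it is about as easy to optimize as a two-layer network. However, their gradient lower bound comes entirely from a fully-connected layer on top of the residual blocks. It says nothing about what the blocks themselves can learn. This leads us to ask

*"When the residual blocks take part in learning, which two-layer network is being trained, and is it a kernel method?"*

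Our contributions are the following.

- We identify the limit of training. Each coordinate switched off by the input layer becomes a maxout unit, with one linear piece per block.
- We show that $m\tau^2L\to\infty$ is necessary and sufficient for kernel behavior, and we compute the deviation exactly for one sample. In particular, the width and depth limits do not commute during training.
- We prove linear convergence even when only the residual blocks are trained, with no relation imposed between $m$ and $L$.
- We show that, when $m\tau^2L\to0$, a parameter ball of constant radius contains functions for which the linearized network needs an exponentially large radius.

### 1.1 Related works

Chizat et al. [2019] relate lazy training to linearization for smooth models. Liu et al. [2020] point out that small parameter movement alone does not imply linearity. Yang and Hu [2021] show that, at fixed depth, the stable nontrivial parametrizations in their family either move their features or follow a kernel. Our joint limit does neither.

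The closest results concern joint limits of width and depth. These commute at initialization for branch scale $L^{-1/2}$ [Hayou and Yang, 2023] and during training for linear ResNets [Zhang and Hayou, 2026]. Joint training limits are also known in the $1/L$ scaling [Chizat, 2025, Chaintron et al., 2026]. None of these models has an activation after the addition, which is the cause of our effect.

Zhang and Schaeffer [2020] view the post-activation block as a discretized differential inclusion. The maximum formula we use is the classical solution of the recursion of Lindley [1952]. A one-sided form of it appears in Zhang et al. [2022]. Mean-field limits of two-layer networks are developed by Mei et al. [2018] and Chizat and Bach [2018], and maxout units are due to Goodfellow et al. [2013]. Our $\sigma$ plays the role of the initialization scale in Woodworth et al. [2020], although here it arises from the shape of the network.

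### 1.2 Paper Organization

Section 2 defines the model. Section 3 states the results and the proof roadmap. Section 4 derives the limit, Section 5 separates it from kernel methods, and Section 6 concludes. Two proofs are given in the appendices.

## 2 Model and Notations

With $\phi(z)=\max\{z,0\}$, the network consists of

- an input layer $h_0=\phi(Ax)$, where $A\in\mathbb R^{m\times p}$;
- $L$ residual layers $h_l=\phi(h_{l-1}+\tau W_lh_{l-1})$;
- a fully-connected layer and a scalar output $B\phi(Vh_L)$.

The initial entries of $A,W_l,V$ are $\mathcal N(0,2/m)$, those of $B\in\mathbb R^{1\times m}$ are $\mathcal N(0,1)$, and all are independent. Up to indexing and a constant factor in $B$, this is the scalar-output model of Zhang et al. [2019].

Fix unit vectors $x_1,\dots,x_N$. The first $n$ have labels $y_1,\dots,y_n$, and the others are test points. The data stay fixed while
$$m,L\to\infty,\qquad 0<\tau\le 1/L,\qquad \sigma_m:=\tau\sqrt{2mL}\to\sigma\in[0,\infty].$$

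For a fixed $\lambda\ge0$, write
$$W_l=W_l^{(0)}+\frac{U_l}{\tau\sqrt{mL}},\qquad V=V^{(0)}+\sqrt{\frac{2\lambda}{m}}\,U_{L+1},\qquad \theta=(U_1,\dots,U_{L+1}).$$
We give $\theta$ the Euclidean norm, so that
$$\tau\sum_l\|W_l'-W_l\|_2\le\|\theta'-\theta\|/\sqrt m.\tag{1}$$
Let $f_i(\theta)$ be the output on $x_i$ minus its initial value. We minimize $F=\frac12\sum_{i\le n}(f_i-y_i)^2$ by
$$\theta^0=0,\qquad \theta^{t+1}=\theta^t-\eta\nabla F(\theta^t).$$
Gradients are computed by back-propagation. We write $h_{i,l}$ for the representation of $x_i$, and $D_{i,l}$ for the diagonal indicator of its nonnegative pre-activations.

This is gradient descent with learning rate $\eta/(m\tau^2L)$ on the blocks and $2\lambda\eta/m$ on $V$. For $\lambda=0$, only the blocks are trained. With one common learning rate, as in Zhang et al. [2019], the blocks would supply only an $O(\tau^2L)$ fraction of the tangent kernel.

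**Assumption 1.** No two training inputs are parallel.

All limits, and the symbols $o(\cdot)$ and $O(\cdot)$ for random quantities, are understood in probability. For a family $Z=(Z_k)_{k\le m}$ of numbers or of functions on $\mathbb T=\{0,1/L,\dots,1\}$, set
$$\|Z\|_m^2=\frac1m\sum_k\max_{s\in\mathbb T}|Z_k(s)|^2.$$
We write $Z\approx Z'$ when $\|Z-Z'\|_m=o(1)$.

## 3 Main Result

We first define the limit. Let $a\in\mathbb R^N$ be centered Gaussian with covariance $\langle x_i,x_j\rangle$, and put
$$K_{ij}=2\,\mathbb E[\phi(a_i)\phi(a_j)],\qquad \Sigma_{ij}=1-\pi^{-1}\arccos K_{ij}.$$
Let $b\sim\mathcal N(0,\Sigma)$, and let $\beta$ be an $\mathbb R^N$-valued Brownian motion on $[0,1]$ with covariance $K$. Take $a,b,\beta$ independent.

If $a_i>0$, set $\gamma_i^t=1$ for all $t$. Otherwise, let $\gamma_i^0$ be the maximizer of $\beta_i$, and for $t\ge1$ let $\gamma_i^t$ be the smallest maximizer of $X_i^t$ on $[0,1]$. For $\sigma<\infty$, the recursion is
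$$
\begin{aligned}
P_i^t(s)&=\eta\sum_{t'<t}\sum_{j\le n}r_j^{t'}K_{ij}\,b_j\min(s,\gamma_j^{t'}),\qquad X_i^t=\sigma\beta_i+P_i^t,\\
f_i^t&=\mathbb E\big[b_iX_i^t(\gamma_i^t)\big]+\lambda\eta\sum_{t'<t}\sum_{j\le n}r_j^{t'}K_{ij}\Sigma_{ij},\qquad r_j^t=y_j-f_j^t.
\end{aligned}\tag{2}
$$
This is gradient descent on an infinite population of units over the fixed features $h_0$, plus a kernel term from $V$. On input $x_i$, a unit has outer weight $b_i$. It is linear if $a_i>0$, and it computes $\max_sX_i^t(s)$ otherwise.

For $\sigma=\infty$, keep $\gamma^t=\gamma^0$ and replace $X_i^t$ by $P_i^t$ in the formula for $f_i^t$. This gives kernel gradient descent:
$$f_i^{t+1}=f_i^t+\eta\sum_{j\le n}\Theta_{ij}r_j^t,\qquad \Theta_{ij}=K_{ij}\Sigma_{ij}\big(\lambda+\mathbb E\min(\gamma_i^0,\gamma_j^0)\big).\tag{3}$$

**Theorem 1.** *For every $\sigma$, the initial tangent kernel satisfies $\langle\nabla f_i(0),\nabla f_j(0)\rangle\to\Theta_{ij}$. If $0<\sigma\le\infty$, then $f_i(\theta^t)\to f_i^t$ for every fixed $\eta>0$, $i$ and $t$. If $\sigma=0$, the same holds for $t\le1$.*

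Let $\mu$ be the least eigenvalue of $(K_{ij})_{i,j\le n}$. Assumption 1 gives $\mu>0$, because the functions $g\mapsto\phi(\langle g,x_i\rangle)$ have kinks on distinct hyperplanes and are therefore linearly independent.

**Theorem 2.** *Under Assumption 1, there is $\eta_0=\eta_0(n,\mu,\lambda)>0$ such that, for every fixed $\eta\le\eta_0$ and every $\sigma$, with probability tending to one,*
$$F(\theta^t)\le2e^{-\mu\eta t/2}F(0)\quad\text{for all }t.$$
*Moreover, $\sup_t\|\theta^t\|=O(1)$ and $\sup_{t,i,l}\|h_{i,l}(\theta^t)-h_{i,l}(0)\|=O(m^{-1/2})$. If $\sigma>0$, the convergence in Theorem 1 is uniform in $t$, and $f_i^\infty=\lim_tf_i^t$ exists.*

Thus training is lazy for every $\sigma$. It need not be linear.

**Theorem 3.** *Let $n=1$, with label $y\neq0$.*

*(i) If $\sigma<\infty$, then, with $z=\eta|y|/\sigma\in(0,\infty]$,*
$$f_1^1=\eta y\left(\lambda+\frac34-\frac1{4\pi}\int_0^1\arctan(z\sqrt s)\,ds\right),$$
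*whereas the NTK predicts $\eta y(\lambda+\frac34)$. Consequently, the network follows its NTK on every data set if and only if $m\tau^2L\to\infty$.*

*(ii) If $0<\sigma<\infty$, $\eta\le\eta_0$ and $p\ge2$, there is a test point at which the fully trained prediction is not a linear function of $y$. Hence it is not given by regression with any label-independent kernel.*

**Remark 1.** For $\tau=1/L$ and $\lambda=0$, the output after one step tends to $\frac34\eta y$ if $m\gg L$ and to $\frac58\eta y$ if $m\ll L$. The initial kernels are the same. For $\tau=1/(L\log m)$, every value of $\sigma$ occurs within the range $m\ge L$.

The gap in representation power can be exponential.

**Theorem 4.** *Let $\sigma=0$, let $p$ be even, and let $x_1,\dots,x_N$ enumerate $Q=\{\pm p^{-1/2}\}^p$. For each $w\in Q$, there are parameters $\theta_w$, of norm at most $12$ with probability tending to one, such that $f_i(\theta_w)\to|\langle w,x_i\rangle|$ for all $i$.*

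*In contrast, suppose a linear model with features of norm at most $C$ approximates all these functions within $2^{-p}$, using parameters of norm at most $R$. Then $CR+1=\Omega(2^{p/2}p^{-3/2})$.*

**Remark 2.** The results are asymptotic for fixed data, and our $\eta_0$ is exponentially small in a polynomial of $n(1+\lambda)/\mu$. At $\sigma=0$, ties can occur in (2), and we do not identify the limit beyond the first step. Theorem 4 does not assert that gradient descent finds $\theta_w$.

### 3.1 Proof's High-level Idea

For $s\in\mathbb T$, collect the increments of coordinate $k$ in the last $sL$ blocks:
$$Y_{ik}(s;\theta)=m\tau\sum_{l>L-sL}(W_lh_{i,l-1})_k.$$
Let $\hat\gamma_{ik}(\theta)$ be the fraction of indices $l\in[L]$ with $(D_{i,l}\cdots D_{i,L})_{kk}=1$. Then
$$m(h_{i,L})_k=\max_{s\in\mathbb T}\big\{Y_{ik}(s;\theta)+m(h_{i,0})_k\mathbf 1_{s=1}\big\},\tag{4}$$
and $\hat\gamma_{ik}(\theta)$ is a maximizer. Indeed, $\phi(z)\ge z$ and $h_{i,l}\ge0$ show that the left side dominates every term. At its last closed gate the coordinate is zero, and afterwards it accumulates the increments. This gives equality at $\hat\gamma_{ik}$. If no gate is closed, equality holds at $s=1$.

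Writing $\Delta$ for the change from $\theta$ to $\theta'$, we obtain
$$\Delta Y_{ik}(\hat\gamma_{ik}(\theta))\le m(\Delta h_{i,L})_k\le\Delta Y_{ik}(\hat\gamma_{ik}(\theta')).\tag{5}$$

About half of the coordinates of $h_{i,0}$ are exactly zero. For these, (4) is the maximum of a random walk of size $\sigma_m$. Fitting the labels perturbs the walk by order one, so its maximizer can move unless $\sigma_m\to\infty$.

### 3.2 Proof Roadmap

The main step is to show that interactions between coordinates are negligible, uniformly near initialization.

Let $\psi_{ik}(s)$ be the parameter vector whose $k$-th row is $\sqrt{m/L}\,h_{i,0}^T$ in each of the last $sL$ residual blocks, with all other entries zero. Let $D_i^*$ be the diagonal indicator of $V^{(0)}h_{i,0}\ge0$. Let $\Lambda_i$ equal $\sqrt{2\lambda/m}\,D_i^*B^Th_{i,0}^T$ in slot $L+1$ and zero elsewhere. By the law of large numbers,
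$$\hat K_{ij}:=\langle h_{i,0},h_{j,0}\rangle\to K_{ij},\qquad \hat\Sigma_{ij}:=\tfrac2mBD_i^*D_j^*B^T\to\Sigma_{ij}.$$
Direct computation gives
$$
\begin{gathered}
\langle\psi_{ik}(s),\psi_{jk'}(s')\rangle=m\hat K_{ij}\min(s,s')\mathbf 1_{k=k'},\qquad
\langle\Lambda_i,\Lambda_j\rangle=\lambda\hat K_{ij}\hat\Sigma_{ij},\\
\|\langle\psi_i(\cdot),\theta\rangle\|_m\le\|h_{i,0}\|\,\|(U_1,\dots,U_L)\|.
\end{gathered}\tag{6}
$$

**Theorem 5.** *On an enlarged probability space there are independent copies $(a_{ik},b_{ik},\beta_{ik})_{i\le N}$, $k\le m$, of $(a,b,\beta)$, with $a_{ik}=\sqrt{m/2}\,(Ax_i)_k$ and $Y_i(\cdot\,;0)/\sigma_m\approx\beta_i$. For every fixed $R$, the following hold uniformly over $\|\theta\|,\|\theta'\|\le R$:*

*(a) $\|\Delta Y_i-\langle\psi_i(\cdot),\Delta\theta\rangle\|_m=o(1)\|\Delta\theta\|$.*

*(b) $\Delta f_i=\sum_kb_{ik}(\Delta h_{i,L})_k+\langle\Lambda_i,\Delta\theta\rangle+o(1)\|\Delta\theta\|$.*

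*(c) $\|\nabla f_i(\theta)-G_i(\theta)\|=o(1)$, where $G_i(\theta)=\frac1m\sum_kb_{ik}\psi_{ik}(\hat\gamma_{ik}(\theta))+\Lambda_i$.*

*(d) Only $o(m)$ indices $k$ satisfy both $a_{ik}>0$ and $\hat\gamma_{ik}(\theta)<1$.*

Together with (5) and (6), this bounds both $\|\nabla f_i\|$ and the Lipschitz constant of $f_i$ on the ball by $\sqrt{1+\lambda}+o(1)$.

Theorem 1 then follows once the maximizers in (2) are known to be unique. Theorem 2 needs a further argument, since a positive fraction of maximizers may jump in a single step.

## 4 Proofs of Theorems and Critical Lemmas

We omit the sample index when possible. We repeatedly use the following consequence of Cauchy–Schwarz: if the $c_k$ have bounded fourth moments, $|d_k|\le1$ and $d\approx0$, then $(c_kd_k)_k\approx0$.

For a finite sequence $v=(v_l)$ in $\mathbb R^m$, define
$$\|v\|_{BV}^2=\sum_k\Big(\max_l|v_{l,k}|+\sum_l|v_{l+1,k}-v_{l,k}|\Big)^2,\qquad [v]^2=\sum_k\max_I\Big|\sum_{l\in I}v_{l,k}\Big|^2,$$
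where $I$ ranges over intervals.

**Lemma 1.** *Let $v_l=D_l(v_{l-1}+M_lv_{l-1}+z_l)$, where the $D_l$ are diagonal with entries in $[0,1]$ and $\sum_l\|M_l\|_2=O(1)$. Then $\|v\|_{BV}=O(\|v_0\|+\sum_l\|z_l\|)$.*

*Proof.* Grönwall's inequality gives this bound for $\max_l\|v_l\|$, and hence for $\sum_l\|e_l\|$, where $e_l=M_lv_{l-1}+z_l$. In each coordinate,
$$|v_l|\le|v_{l-1}|+|e_l|,\qquad |v_l-v_{l-1}|\le2|e_l|+|v_{l-1}|-|v_l|.$$
Sum over $l$ and take Euclidean norms. ∎

### 4.1 Critical Lemmas at Initialization

**Lemma 2.** *Uniformly over $\|\theta\|\le R$ and over all sequences $v$,*
$$[(\tau W_lv_l)_l]+[(\tau W_l^Tv_l)_l]=o(1)\|v\|_{BV}.$$

*Proof.* Normalize $\|v\|_{BV}=1$. By (1), replacing $W_l$ by $W_l^{(0)}$ costs at most $R/\sqrt m$ in each term. Split $[L]$ into $O(\sqrt L)$ intervals $J$ of length $O(\sqrt L)$, and put
$$M_J=\sum_{l\in J}\|W_l^{(0)}\|_2,\qquad M=\Big(\sum_JM_J^2\Big)^{1/2},\qquad S=\sum_J\Big\|\sum_{l\in J}W_l^{(0)}\Big\|_2.$$
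We have $\mathbb E\|W_1^{(0)}\|_2^2=O(1)$, and $\sum_{l\in J}W_l^{(0)}$ has the law of $\sqrt{|J|}\,W_1^{(0)}$. Hence $\mathbb EM+\mathbb ES=O(L^{3/4})$.

Every interval consists of whole pieces $J$ and at most two partial pieces. In coordinate $k$, the partial pieces contribute at most $2\tau\max_J\sum_{l\in J}|(W_l^{(0)}v_l)_k|$. This vector has norm at most $2\tau M$.

For the whole pieces, let $\omega_J=\max_{l,l'\in J}\|v_l-v_{l'}\|$, so that $\sum_J\omega_J^2\le1$. Freezing $v$ on each piece bounds their contribution by
$$\tau\sum_J\Big\|\sum_{l\in J}W_l^{(0)}v_l\Big\|\le\tau S+\tau\sum_JM_J\omega_J\le\tau(S+M).$$
The total is $O(\tau L^{3/4})=o(1)$. The transposes have the same law. ∎

**Lemma 3.** *The independent copies in Theorem 5 can be chosen so that $V^{(0)T}D_i^*B^T\approx b_i$ and $Y_i(\cdot\,;0)/\sigma_m\approx\beta_i$.*

*Proof.* We use standard Gaussian conditioning. Let $\Pi$ project onto the span of the $h_{i,0}$, let $\bar V$ be an independent copy of $V^{(0)}$, and set $\tilde V=V^{(0)}(I-\Pi)+\bar V\Pi$. Then $\tilde V$ is independent of $\mathcal F=\sigma(A,B,V^{(0)}\Pi)$, while $D_i^*$ is $\mathcal F$-measurable. Averaging first over $B$ gives
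$$\mathbb E\|(V^{(0)}-\tilde V)^TD_i^*B^T\|^2\le\mathbb E\|(V^{(0)}-\bar V)\Pi\|_F^2\le4N.$$

Given $\mathcal F$, the vectors $((\tilde V^TD_i^*B^T)_k)_{i\le N}$, $k\le m$, are independent $\mathcal N(0,\hat\Sigma)$. Independently of them, the paths
$$\hat\beta_{ik}(s)=\sqrt{\frac m{2L}}\sum_{l>L-sL}(W_l^{(0)}h_{i,0})_k$$
are independent over $k$, and are Brownian motions with covariance $\hat K$ sampled on $\mathbb T$. Represent these objects as $\hat\Sigma^{1/2}\xi_k$ and $\hat K^{1/2}\omega_k$, with standard Gaussian vectors $\xi_k$ and standard Brownian motions $\omega_k$ independent of $\mathcal F$. Define the copies of $b$ and $\beta$ by $\Sigma^{1/2}\xi_k$ and $K^{1/2}\omega_k$. Continuity of the matrix square root gives the first claim and $\hat\beta_i\approx\beta_i$.

At initialization, $\mathbb E\|h_l\|^2\le(1+2\tau^2)^l\le e^2$. Since $\phi$ is $1$-Lipschitz and fixes $h_0$,
$$\mathbb E\|h_l-h_0\|^2\le\mathbb E\|h_{l-1}-h_0\|^2+2e^2\tau^2\le2e^2\tau^2L.$$
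Finally, $Y_k(\cdot\,;0)/\sigma_m-\hat\beta_k$ consists of tail sums of martingale differences with variances $L^{-1}\mathbb E\|h_{l-1}-h_0\|^2$. Doob's inequality bounds its expected squared maximum by $O(\tau^2L)=o(1)$. ∎

### 4.2 Critical Lemmas after Perturbation

**Lemma 4.** *Uniformly over $\|\theta\|,\|\theta'\|\le R$,*
$$\|(\Delta h_l)_l\|_{BV}=O(\|\Delta\theta\|/\sqrt m),\qquad \max_l\|h_l-h_0\|=o(1).$$
*Moreover, $Vh_L$ and $V^{(0)}h_0$ have different signs in only $o(m)$ coordinates.*

*Proof.* Since $\tau\sum_l\|W_l\|_2=O(1)$, Lemma 1 gives $\|h\|_{BV}=O(1)$. For suitable diagonal matrices $D_l''$ with entries in $[0,1]$,
$$\Delta h_l=D_l''\big(\Delta h_{l-1}+\tau W_l\Delta h_{l-1}+\tau\Delta W_l\,h'_{l-1}\big).$$
Lemma 1 and (1) give the first bound. Formula (4), applied at each depth $l$, gives $\max_l\|h_l-h_0\|\le[(\tau W_lh_{l-1})_l]$. This is $o(1)$ by Lemma 2.

It follows that $\|Vh_L-V^{(0)}h_0\|=o(1)$. A sign change requires that the corresponding entry of $V^{(0)}h_0$ has size at most $\epsilon/\sqrt m$, or that it moves by at least this amount. These cases affect fractions $O(\epsilon)+o(1)$ and $o(1)$ of the coordinates, respectively. Let $\epsilon\to0$. ∎

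The drift $P_i^t$ depends on the whole Brownian path, so uniqueness of the maximizer requires proof.

**Lemma 5.** *If $0<\sigma<\infty$, then almost surely every $X_i^t$ has a unique maximizer.*

*Proof.* See Appendix A. ∎

### 4.3 Proofs of Theorems

**Proof of Theorem 5 (Reduction to maxout units).** Use the coupling of Lemma 3.

(a) The error consists of tail sums of
$$m\tau W_l\Delta h_{l-1}+m\tau\Delta W_l(h'_{l-1}-h_0).$$
Lemmas 2 and 4 handle the first term. Inequality (1) and Lemma 4 handle the second.

(b) We have $\Delta f=BD''\Delta(Vh_L)$, where $D''$ is diagonal with entries in $[0,1]$. By Lemma 4, it can be chosen to differ from $D^*$ in only $o(m)$ entries. Hence $\|B(D''-D^*)\|=o(\sqrt m)$. Also,
$$\Delta(Vh_L)=V^{(0)}\Delta h_L+\Delta V\,h_0+\big((V-V^{(0)})\Delta h_L+\Delta V(h_L'-h_0)\big).$$
The first two terms have norm $O(\|\Delta\theta\|/\sqrt m)$, and the last has norm $o(1)\|\Delta\theta\|/\sqrt m$. Lemma 3 now gives (b).

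(c) Let $D$ be the gate matrix of the fully-connected layer. As in (b), $\|B(D-D^*)\|=o(\sqrt m)$, so $\hat b:=V^TDB^T\approx b$, and the gradient in slot $L+1$ is $\Lambda+o(1)$. In block $l$, the gradient is $u_lh_{l-1}^T/\sqrt{mL}$, where
$$u_L=D_L\hat b,\qquad u_l=D_l(u_{l+1}+\tau W_{l+1}^Tu_{l+1}).$$
Lemma 1, read backwards, gives $\|u\|_{BV}=O(\sqrt m)$. Each coordinate of $u_l-D_l\cdots D_L\hat b$ is a sum of the corresponding coordinates of $\tau W_{l'}^Tu_{l'}$ over an interval. By Lemma 2, this vector has norm $o(\sqrt m)$, uniformly in $l$. With Lemma 4, each block of $\nabla f-G$ therefore has norm $o(L^{-1/2})$.

(d) By (4), such an index satisfies $0<\sqrt{2m}\,a_k\le2\max_s|Y_k(s;\theta)|$. By Lemma 3, (a) and (6), $\|Y(\cdot\,;\theta)\|_m=O(1+\sigma_m)=o(\sqrt m)$. Thus, for any $\epsilon>0$, all but $o(m)$ of these indices have $0<a_k\le\epsilon$. Let $\epsilon\to0$. ∎

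**Proof of Theorem 1 (The limit).** Run the limiting recursion on each independent copy, using the deterministic residuals $r^t$. We prove by induction that $f_i(\theta^t)\to f_i^t$ and $\hat\gamma_i(\theta^t)\approx\gamma_i^t$.

Suppose both hold before time $t$. The gradient bound keeps $\theta^0,\dots,\theta^t$ in a fixed ball with probability tending to one. By (c),
$$\theta^t=\eta\sum_{t'<t}\sum_{j\le n}r_j^{t'}G_j(\theta^{t'})+o(1).$$
By (6), $\langle\Lambda_i,\theta^t\rangle$ converges to the kernel term in (2). By (6) and (a),
$$Y_i(\cdot\,;\theta^t)-Y_i(\cdot\,;0)\approx P_i^t.\tag{7}$$

*Maximizers.* Coordinates with $a_{ik}>0$ are covered by (d). For the others, $\hat\gamma_{ik}$ maximizes $Y_{ik}$. If $t=0$ or $\sigma=\infty$, then $Y_i/\sigma_m\approx\beta_i$. If $0<\sigma<\infty$, then $Y_i\approx X_i^t$.

In both cases, the limiting paths are independent copies of a continuous path with an almost surely unique maximizer. Given $\epsilon>0$, choose $\delta>0$ such that, with probability $1-\epsilon$, every point whose value is within $3\delta$ of the maximum lies within $\epsilon$ of the maximizer. For all but $o(m)$ copies, both the approximation error and the error from restricting to $\mathbb T$ are below $\delta$. Hence $\hat\gamma_i(\theta^t)\approx\gamma_i^t$.

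*Outputs.* Put $Z_k=m(h_{i,L}(\theta^t)-h_{i,L}(0))_k$. On coordinates with $a_{ik}>0$, and on all coordinates if $\sigma=\infty$, both maximizers in (5) approximate $\gamma_i^0$. Since $P_i^t$ is Lipschitz, with a constant having all moments, (7) gives $Z\approx P_i^t(\gamma_i^0)$ there.

On the remaining coordinates, (4) and (7) give $Z\approx\max X_i^t-\max X_i^0$. Here the grid error vanishes in $L^2$ by dominated convergence. Now apply (b) and the law of large numbers. For $\sigma<\infty$, independence gives $\mathbb E[b_iX_i^0(\gamma_i^0)]=0$, so the limit is $f_i^t$.

For $\sigma<\infty$, the output calculation does not use uniqueness at time $t$. It therefore also covers $\sigma=0$ and $t=1$. Finally, (c), (6) and $\hat\gamma_i(0)\approx\gamma_i^0$ give the initial tangent kernel. ∎

**Proof of Theorem 2 (Linear convergence).** See Appendix B.

## 5 Influence of $\tau$

### 5.1 The kernel threshold: proof of Theorem 3

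The symmetry $b\mapsto-b$ makes the outputs odd in $y$, so assume $y>0$. By time reversal, the maximizer of Brownian motion on $[0,1]$ has mean $1/2$. In particular, $\Theta_{11}=\lambda+3/4$.

(i) Put $c=\eta y$. The event $a_1>0$ contributes $c/2$ to the expectation in (2). By Gaussian integration by parts, its complement contributes $\frac12\mathbb E[b_1H(b_1)]=\frac12\mathbb EH'(b_1)$, where
$$H(u)=\mathbb E\max_s\{\sigma\beta_1(s)+cu\min(s,\gamma)\},\qquad \gamma=\arg\max\beta_1.$$
For $u>0$, both terms are maximized at $\gamma$, so $H'(u)=c/2$.

For $u<0$, the maximum is attained on $[0,\gamma]$ and equals $\max_s\{\sigma\beta_1(s)+cus\}$. For Brownian motion with drift $S$, the continuous form of the identity of Spitzer [1956] is
$$\mathbb E\max_{s\le1}S(s)=\int_0^1s^{-1}\mathbb E\phi(S(s))\,ds.$$
Thus $H'(u)=c\int_0^1\mathbb P(\sigma\beta_1(s)+cus>0)\,ds$. Rotational invariance of a Gaussian pair gives
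$$\mathbb P\big(b_1<0,\ \sigma\beta_1(s)+cb_1s>0\big)=\frac14-\frac1{2\pi}\arctan(z\sqrt s).$$
Adding the contributions proves the formula. Theorem 1 gives the equivalence.

(ii) The recursion is homogeneous in $(y,\sigma)$. It suffices to set $y=1$ and show that $f_2^\infty$ has different limits as $\sigma\to\infty$ and $\sigma\to0$. The value of $\eta_0$ in Appendix B ensures $\eta\le1/(4(1+\lambda)^2)$.

The increment of $X_1^t$ lies between $0$ and $\eta r_1^tb_1$. Its value at $s=1$ equals the latter when $a_1>0$. Inductively,
$$f_1^{t+1}-f_1^t\in\eta r_1^t\,[\lambda+\tfrac12,\lambda+1].$$
Hence $0<r_1^t\le(1-\eta/2)^t$, $f_1^\infty=1$, and $C:=\eta\sum_tr_1^t\le2$. Put $\alpha_i=\mathbb P(a_1>0,a_i>0)$.

As $\sigma\to\infty$, the bound $|P_i^t|\le2|b_1|$ forces $\gamma_i^t\to\gamma_i^0$ uniformly in $t$. The difference $X_i^t(\gamma_i^t)-X_i^0(\gamma_i^0)$ lies between $P_i^t(\gamma_i^0)$ and $P_i^t(\gamma_i^t)$. Dominated convergence gives $f_i^\infty=C\Theta_{i1}+o(1)$. The event that at least one of $a_1,a_2$ is positive contributes $\alpha_2+(\frac12-\alpha_2)=\frac12$ to $\mathbb E\min(\gamma_1^0,\gamma_2^0)$. Therefore
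$$\lim_{\sigma\to\infty}f_2^\infty\ge K_{21}\Sigma_{21}\frac{\lambda+1/2}{\lambda+3/4}.\tag{8}$$

Now let $\sigma\to0$. If $a_1>0$ or $b_1>0$, then $\gamma_1^t=\gamma_1^0$ for all $t$. Otherwise, for $t\ge1$,
$$0\le X_1^t(\gamma_1^t)\le\sigma\max\beta_1-\eta|b_1|\min(\gamma_1^t,\gamma_1^0),$$
so $\gamma_1^t\to0$ uniformly in $t\ge1$. Thus, up to $o(1)$, the final path $X_i^\infty(s)$ is $K_{i1}b_1\min(s,\gamma_1^0)$ multiplied by $C$ in the first case and by $\eta$ in the second.

The unit outputs the value of this path at $1$ if $b_1>0$ or $a_i>0$, and zero otherwise. Using $\mathbb E[b_ib_1\mathbf 1_{\pm b_1>0}]=\Sigma_{i1}/2$, we find
$$f_i^\infty=K_{i1}\Sigma_{i1}\Big(C\big(\lambda+\tfrac38+\tfrac{\alpha_i}2\big)+\tfrac\eta8(1-2\alpha_i)\Big)+o(1).$$
Taking $i=1$ gives $C\to1/(\lambda+5/8)$. Finally,
$$\frac{\lambda+1/2}{\lambda+3/4}-\frac{\lambda+3/8}{\lambda+5/8}>\frac1{32(1+\lambda)^2}\ge\frac\eta8.$$
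Choose $x_2$ close to, but different from, $-x_1$. Then $K_{21}\Sigma_{21}>0$ and $\alpha_2$ is as small as we wish. The limit as $\sigma\to0$ is then strictly below (8). ∎

### 5.2 Expressivity near initialization: proof of Theorem 4

By symmetry of the cube, $\bar\Sigma=N^{-1}\sum_j\Sigma_{ij}$ is independent of $i$. It is at least $1/2$. Put
$$\bar b_k=N^{-1}\sum_jb_{jk},\qquad c_k=(-1)^k\,8\phi(\bar b_k)/\bar\Sigma.$$
Let row $k$ of each $U_l$, $l\le L$, be $c_k(Aw)^T/\sqrt{mL}$, and let $U_{L+1}=0$. Then $\|\theta_w\|^2\to64/\bar\Sigma\le128$.

Since $\langle Aw,h_{i,0}\rangle\to\langle w,x_i\rangle$ and $\sigma=0$, Theorem 5 gives $Y_{ik}(s;\theta_w)\approx s\,c_k\langle w,x_i\rangle$ and $Y_{ik}(s;0)\approx0$. As in the proof of Theorem 1, a coordinate with $a_{ik}>0$ contributes $b_{ik}c_k\langle w,x_i\rangle/m$ to the output, and any other contributes $b_{ik}\phi(c_k\langle w,x_i\rangle)/m$. The first contributions cancel in the limit by the alternating signs. The others sum to
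$$\frac14\cdot\frac8{\bar\Sigma}\,\mathbb E[b_{i1}\phi(\bar b_1)]\,|\langle w,x_i\rangle|+o(1)=|\langle w,x_i\rangle|+o(1).$$

The lower bound is a standard Fourier argument. For related obstructions to representing one neuron by a kernel, see Bach [2017] and Yehudai and Shamir [2019]. Let $g(z)=|z_1+\dots+z_p|/p$ on $\{\pm1\}^p$. If $\langle\Phi(x),\theta_w\rangle$ is the assumed approximation, each Fourier coefficient $\hat g(S)$ is within $2^{-p}$ of $\langle\hat\Phi(S),\hat\theta(S)\rangle$. Cauchy–Schwarz and Parseval give $\sum_S|\hat g(S)|\le CR+1$.

The discrete derivative of $pg$ in one coordinate is the majority function of the other $p-1$ bits. The absolute Fourier coefficients of that function sum to $\Theta(2^{p/2}p^{-1/2})$ [O'Donnell, 2014, Chapter 5]. The bound follows. ∎

## 6 Conclusion

In this paper, we showed that the ReLU after the skip connection turns a deep ResNet with small $\tau$ into a shallow maxout network. The quantity $m\tau^2L$ decides whether its training is a kernel method, although it affects neither the limiting initial kernel nor the laziness of training. It remains open how ties are resolved at $\sigma=0$, and whether gradient descent can turn the separation of Theorem 4 into a saving in samples.

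## A Proof of Lemma 5

Call $s$ a *$C$-peak* of a path $\omega$ if $\omega(s')\le\omega(s)+C|s'-s|$ for all $s'\in[0,1]$. Call it a *peak* if this holds for some $C$. Brownian motion has only countably many peaks almost surely. This is closely related to the contact sets of Abramson and Evans [2014], and we give a direct proof.

Fix $C$ and $0<\kappa<1/2$. Suppose that $I=[u,u+\epsilon]\subset[\kappa,1-\kappa]$ contains a $C$-peak, and put $\Omega=\operatorname{osc}_I\omega+C\epsilon$. Then both
$$\omega(u-v)-\omega(u)\quad\text{and}\quad\omega(u+\epsilon+v)-\omega(u+\epsilon)$$
stay below $\Omega+Cv$ for $v\in[0,\kappa]$. These Brownian motions are independent of each other and of $\Omega$. The maximum of Brownian motion with drift on $[0,\kappa]$ has a bounded density. The event therefore has probability $O(\mathbb E\Omega^2)=O(\epsilon)$.

Partition $[\kappa,1-\kappa]$ into such intervals. The expected number containing a $C$-peak stays bounded as $\epsilon\to0$, so Fatou's lemma shows that there are finitely many $C$-peaks there. A countable union over $C$ and $\kappa$ proves the claim.

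Now fix $i,t$, and write $\beta_j(s)=\bar\beta_j(s)+\zeta K_{ij}s$ with $\zeta=\beta_i(1)$. The standard Gaussian $\zeta$ is independent of $(a,b,\bar\beta)$, on which we condition. The peaks of $\beta_j$ do not depend on $\zeta$. Each $\gamma_j^{t'}$ is either $1$ or such a peak, because $P_j^{t'}$ is Lipschitz. Thus, as $\zeta$ varies, $P_i^t$ ranges over a countable family.

For each fixed $P$ in this family, the function
$$\zeta\mapsto\max_s\{\sigma\bar\beta_i(s)+P(s)+\sigma\zeta s\}$$
is convex, and every maximizer $s$ gives a subgradient $\sigma s$. Two maximizers can occur only at its countably many points of nondifferentiability. Altogether only countably many values of $\zeta$ are exceptional, and they have probability zero. ∎

## B Proof of Theorem 2

We need a discrete version of the chain rule used to analyze subgradient trajectories [Davis et al., 2020]. Its proof uses the classical principle that a Lipschitz path is nearly straight at some scale [Dorronsoro, 1985].

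**Lemma 6.** *Let $q\ge2$ be an integer, $T=q^{2q^4}$ and $\nu\ge0$. Suppose that vectors $z_t,g_t^\pm$ and numbers $\varphi_t^\pm$, $0\le t\le T$, satisfy*
$$\|g_t^\pm\|\le1,\qquad \nu|t'-t|\le\|z_{t'}-z_t\|\le|t'-t|,\qquad \|z_{t+1}-z_t-g_t^++g_t^-\|\le1/q,$$
$$\varphi_{t'}^\pm-\varphi_t^\pm\ge\langle g_t^\pm,z_{t'}-z_t\rangle-|t'-t|/q.$$
*Then $\varphi=\varphi^+-\varphi^-$ satisfies $\varphi_T-\varphi_0\ge(\nu^2-25/q)T$.*

*Proof.* At level $j=0,\dots,q^4$, divide $[0,T]$ into $q^{2j}$ equal intervals. Let $v_I$ be the mean velocity of $z$ on $I$. The average of $\|v_I\|^2$ lies in $[0,1]$. From one level to the next, it increases by the average of $\|v_{I'}-v_I\|^2$ over children $I'\subset I$. Choose a level where this increase is at most $q^{-4}$.

For $I=[c,c+w]$ at that level, put
$$\delta_I=w^{-1}\max_{t\in I}\|z_t-z_c-(t-c)v_I\|.$$
This is at most $2q^{-2}$ plus the average of $\|v_{I'}-v_I\|$ over the children of $I$. Hence the average of $\delta_I$ is at most $3q^{-2}$.

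Let $\ell=w/q$. For $c\le t<c+w-\ell$, the hypotheses give
$$\frac{\varphi_{t+\ell}^+-\varphi_t^+}{\ell}\ge\langle g_t^+,v_I\rangle-2q\delta_I-\frac1q,\qquad
\frac{\varphi_{t+\ell}^--\varphi_t^-}{\ell}\le\langle g_{t+\ell}^-,v_I\rangle+2q\delta_I+\frac1q.$$
Sum over $t$. Since $\varphi^\pm$ are $2$-Lipschitz, each left sum is within $4\ell$ of $\varphi_{c+w}^\pm-\varphi_c^\pm$. Completing each right sum to all indices in $[c,c+w)$ costs at most $\ell$. Therefore
$$\varphi_{c+w}-\varphi_c\ge w\big(\|v_I\|^2-13/q-4q\delta_I\big).$$
Sum over $I$ and use $\|v_I\|\ge\nu$. ∎

**Proof of Theorem 2.** Set
$$\Gamma=2\sqrt{n(1+\lambda)},\quad q=\lceil122\Gamma^2/\mu\rceil,\quad T=q^{2q^4},\quad \eta_0=\frac1{q\Gamma^2T},\quad R=\frac{4\Gamma\|y\|}{\mu}.$$
Work on the event, of probability tending to one, that the uniform errors on the ball of radius $R$ are sufficiently small. On this ball, $f=(f_1,\dots,f_n)$ has Lipschitz constant and Jacobian norm at most $\Gamma/2+o(1)$. We verify below that the iterates remain in it.

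Consider $T$ steps starting at $t_0$, with residual $r=y-f(\theta^{t_0})$. If $r=0$, the iteration has stopped. Otherwise, put $e=r/\|r\|$. By induction, throughout this window each step has length at most $\eta\Gamma\|r\|$, and the residual stays within $\eta\Gamma^2T\|r\|\le\|r\|/q$ of $r$.

*Approximate convexity.* Define
$$\Phi^+=\sum_{j,k}\phi(e_jb_{jk})(h_{j,L})_k+\sum_je_j\langle\Lambda_j,\theta\rangle,\qquad \Phi^-=\sum_{j,k}\phi(-e_jb_{jk})(h_{j,L})_k.$$
Split $\sum_je_jG_j=G^+-G^-$ in the same way. Then $\|G^\pm\|\le\Gamma$. By (5) and Theorem 5(a), uniformly in $e$,
$$\Phi^\pm(\theta')-\Phi^\pm(\theta)\ge\langle G^\pm(\theta),\theta'-\theta\rangle-o(1)\|\theta'-\theta\|.$$

*Speed.* By Theorem 5(d), replacing $\hat\gamma_{jk}$ by $1$ whenever $a_{jk}>0$ changes $G_j$ by $o(1)$. After this replacement, row $k$ in block $l$ of any time average of $G^+-G^-$ is
$$(mL)^{-1/2}\sum_je_jb_{jk}\vartheta_{jkl}h_{j,0}^T,$$
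where $\vartheta_{jkl}\in[0,1]$ equals $1$ if $a_{jk}>0$. The squared norm of the average is therefore at least
$$(\mu-o(1))\sum_je_j^2\,\frac1m\sum_kb_{jk}^2\mathbf 1_{a_{jk}>0}=\mu/2-o(1).$$

*Descent.* These estimates verify Lemma 6 for
$$z_t=\frac{\theta^{t_0+t}}{\eta\Gamma\|r\|},\qquad g_t^\pm=\frac{G^\pm(\theta^{t_0+t})}{\Gamma},\qquad \varphi_t^\pm=\frac{\Phi^\pm(\theta^{t_0+t})}{\eta\Gamma^2\|r\|},\qquad \nu=\frac{\sqrt{\mu/2}}{\Gamma}-\frac2q.$$
Combining its conclusion with Theorem 5(b) yields
$$\langle e,f(\theta^{t_0+T})-f(\theta^{t_0})\rangle\ge\eta T\|r\|\,(\mu/2-30\Gamma^2/q).$$
Expanding the squared residual, we obtain
$$F(\theta^{t_0+T})\le\big(1-\eta T(\mu-61\Gamma^2/q)\big)F(\theta^{t_0})\le(1-\mu\eta T/2)F(\theta^{t_0}).$$
Together with the estimate inside each window, this gives the stated decay.

The total length travelled up to any step is at most
$$\eta\Gamma T\|y\|\sum_{j\ge0}(1-\mu\eta T/4)^j=R.$$
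Thus the iterates remain in the ball by induction, and Lemma 4 bounds the movement of the representations.

Finally, the length travelled after time $t$ is $O(e^{-\mu\eta t/4})$, with a deterministic constant. The same bound holds for the subsequent variation of every $f_i(\theta^t)$. When $\sigma>0$, Theorem 1 transfers it to $f_i^t$. Hence $f_i^\infty$ exists, and convergence at each fixed time is uniform in time. ∎
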